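# The Power and Limits of Graph Cut Moves for the Optimization of MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract** Move-making algorithms minimize the energy of a Markov Random Field (MRF) by a sequence of graph cuts. Many kinds of moves have been designed, but two questions have remained open: 1) how good a guarantee can any collection of moves provide, and 2) which moves are needed to obtain it? For every semimetric on $k$ labels, we prove that the best guarantee equals the value of a fractional covering problem, and that at most $k^4$ moves attain it. For every metric, this value is within an absolute constant of the distortion of a random embedding into truncated lines, and range expansions are optimal up to a constant factor. For every monotone doubling prior on ordered labels, it is within a constant of the distance to the nearest convex or truncated linear prior, and it suffices to visit each label twice per cycle. We also show that no family of moves improves the factor $2+\sqrt2$ for truncated linear priors. Finally, moves cannot match the linear programming (LP) relaxation in general: on some metrics the LP has a constant gap, while a labeling that no move improves can have $\Omega(k)$ times the optimal energy.

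**Keywords** Markov random field · Energy minimization · Range move algorithms · Locality gap · Metric labeling

## 1 Introduction

Stereo matching, image restoration and segmentation are commonly posed as the minimization of an MRF energy. The problem is NP-hard, and a standard approach is to improve a labeling repeatedly by moves, each computed with one $st$-mincut.

The available moves have grown steadily richer. Boykov et al. (2001) introduced $\alpha$-expansion and $\alpha\beta$-swap. Gupta and Tardos (2000), Veksler (2007) and Kumar et al. (2011) let a vertex choose from an interval of labels. For truncated linear and truncated quadratic priors, these range moves reach the bounds known for the LP relaxation. The generalized range move algorithms of Liu et al. (2017) accept any semimetric. They use label subsets that need not be consecutive, and they select a small number of moves by solving a set cover problem.

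Liu et al. ask how the subsets should be chosen, which moves are sufficient, and how the moves should be scheduled. An answer in terms of solution quality needs a benchmark, namely the guarantee obtained by executing *every possible* graph cut move. We determine this benchmark, which we call $\Lambda(\theta)$ for a pairwise function $\theta$. The paper makes three contributions:

- **An exact formula.** For every semimetric, $\Lambda(\theta)$ is the value of a fractional covering problem, and a fixed family of at most $k^4$ moves attains it (Theorem 1).
- **Range expansions are sufficient.** For all metrics (Theorem 3) and all monotone doubling priors (Theorem 4), we characterize $\Lambda$ up to a constant factor and attain it with range expansions. Among these priors, a bounded guarantee is possible only within a bounded factor of a convex or a truncated linear function.
- **Lower bounds against all moves at once.** The factor $2+\sqrt2$ is optimal for truncated linear priors (Theorem 5). For the prior $\sqrt{|x-y|}$ the best guarantee is $\Theta(k^{1/4})$, and for a simple tree metric it is $\Theta(k)$, although both have constant LP gaps (Corollary 1). These bounds persist if the moves may inspect the data within any fixed radius (Theorem 2).

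Sec. 2 reviews the background. Sec. 3 defines general moves and the covering problem. Metrics are treated in Sec. 4 and ordered labels in Sec. 5. Sec. 6 compares moves with the LP, and Sec. 7 concludes. The proofs are in the appendices.

## 2 Background and related work

### 2.1 Preliminaries of MRFs

Let $\mathcal L$ be a set of $k\ge2$ labels. A *semimetric* is a symmetric function $\theta\ge0$ on $\mathcal L\times\mathcal L$ that vanishes exactly on the diagonal. A *metric* also satisfies the triangle inequality. We write $D=\max\theta$. An MRF on a graph $(\mathcal P,\mathcal E)$ has energy

$$E(f)=\sum_{p\in\mathcal P}\theta_p(f_p)+\sum_{(p,q)\in\mathcal E}w_{pq}\,\theta(f_p,f_q),\tag{1}$$

with arbitrary data terms $\theta_p\ge0$ and weights $w_{pq}\ge0$.

The LP relaxation minimizes the expected value of these terms over distributions $\mu_p$ on $\mathcal L$ and couplings $\mu_{pq}$ of $\mu_p$ and $\mu_q$. Its value is $E_{LP}\le\min E$. The *LP gap* of $\theta$ is the supremum of $\min E/E_{LP}$ over all MRFs.

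### 2.2 Graph cut based optimization

*Expansion and range moves.* For metrics, $\alpha$-expansion guarantees the factor $2D/\min_{x\ne y}\theta(x,y)$ (Boykov et al. 2001). For $\min\{|x-y|,T\}$, Gupta and Tardos (2000) obtain the factor 4. Kumar et al. (2011) obtain $2+\sqrt2$ for this prior and $O(T)$ for $\min\{(x-y)^2,T^2\}$, which match the LP bounds of Chekuri et al. (2004). Further moves are due to Schmidt and Alahari (2011) and Hartley and Ajanthan (2018).

*Moves and the LP relaxation.* Komodakis and Tziritas (2007) analyze expansions by LP duality. The closest work to ours is that of Kumar and Dokania (2016), who turn several LP rounding procedures into graph cut algorithms with the same bounds. These results analyze particular algorithms. We know of no earlier characterization of the best guarantee over all moves.

*Hierarchical algorithms.* Kumar and Koller (2009) and Kumar and Dokania (2016) obtain $O(\log k)$ for every metric by computing auxiliary labelings and fusing them along a tree. Corollary 1 shows that local search on a single labeling cannot reproduce this guarantee.

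### 2.3 Known tools

A table $h$ on two ordered sets is *submodular* if $h(i,j)+h(i',j')\le h(i,j')+h(i',j)$ whenever $i\le i'$ and $j\le j'$. It suffices to check adjacent indices. We use four published facts.

- **(F1)** A sum of unary terms and submodular tables is minimized by one $st$-mincut (Ishikawa 2003; Schlesinger and Flach 2006), and its LP relaxation is exact (Werner 2007).
- **(F2)** The minimizers of such a sum are closed under coordinatewise minimum. Minimizing over some of the variables preserves submodularity (Topkis 1978).
- **(F3)** The LP gap is $O(1)$ for the leaf metric of a rooted tree whose edge lengths are equal within each level and shrink by a factor of at least 3 per level (Kleinberg and Tardos 2002; Chekuri et al. 2004).
- **(F4)** Every $k$-point metric embeds into the line with distortion $O(k)$ (Matoušek 1990).

Our use of duality to produce worst-case instances follows a familiar method in local search (Filmus and Ward 2012) and valued constraint satisfaction (Kolmogorov et al. 2015).

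## 3 General graph cut moves

### 3.1 Moves and stable labelings

**Definition 1** *A move consists of:*

1. *for each label $a$, a finite nonempty ordered list $C_a$ of positions, where position $i$ carries a label $\varphi_a(i)$ and labels may repeat;*
2. *for each pair $a,b$, a submodular table $h_{ab}$ on $C_a\times C_b$ with $h_{ab}(i,j)=h_{ba}(j,i)\ge\theta(\varphi_a(i),\varphi_b(j))$.*

At the current labeling $f$, each vertex chooses a position $z_p\in C_{f_p}$. One $st$-mincut minimizes the overestimate

$$F(z)=\sum_p\theta_p(\varphi_{f_p}(z_p))+\sum_{(p,q)}w_{pq}\,h_{f_pf_q}(z_p,z_q).\tag{2}$$

We call $f$ *stable* under the move if $\min F\ge E(f)$. The move is *tight* if there are positions $o_a\in C_a$ with $\varphi_a(o_a)=a$ and $h_{ab}(o_a,o_b)=\theta(a,b)$. A tight move never increases the energy.

The definition includes expansions, swaps, range swaps, range expansions and their versions on non-consecutive subsets, with any submodular overestimate. It also includes moves that shift the current labels or reweight the edges according to them.

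**Definition 2** *The guarantee of a family of moves is the least $\gamma\ge1$ such that, in every MRF (1), every labeling stable under all its moves has energy at most $\gamma\min E$. We write $\Lambda(\theta)$ for the guarantee of the family of all moves.*

No family has a guarantee below $\Lambda(\theta)$. A lower bound on $\Lambda$ also applies to an algorithm that spends unlimited time choosing its next move.

### 3.2 The covering problem

A *type* $t=(a,x)$ consists of a current label $a$ and a target label $x$. A *pattern* $P$ is a move together with a position $\pi(a,x)\in C_a$ for each type, carrying either $a$ or $x$. For $x\neq a$, put $s_P(a,x)=1$ if this position carries $x$, and $s_P(a,x)=0$ otherwise. For $t=(a,x)$ and $t'=(b,y)$, put $H_P(t,t')=h_{ab}(\pi(t),\pi(t'))$.

**Definition 3** *A cover of cost $\gamma$ is a finite set of patterns with weights $\lambda_P>0$ such that*

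$$1\le\sum_P\lambda_Ps_P(a,x)\le\gamma\qquad\text{for all }x\ne a,\tag{3}$$

$$\sum_P\lambda_P\big(H_P(t,t')-\theta(a,b)\big)\le\gamma\,\theta(x,y)-\theta(a,b)\qquad\text{for all }t=(a,x),\ t'=(b,y).\tag{4}$$

*An $a$-cover need only satisfy these conditions for types with current label $a$. Its least cost is denoted by $\Lambda_a(\theta)$.*

Condition (3) is a fractional form of the requirement of Liu et al. that every label be offered to every vertex. Condition (4) accounts for what the moves do to pairs of neighbors.

**Proposition 1** *A labeling that is stable under the moves of a cover of cost $\gamma$ has energy at most $\gamma E_{LP}$ (Proof in Appendix A).*

**Theorem 1** *For every semimetric, $\Lambda(\theta)$ equals the least cost of a cover. Some family of at most $k^4$ tight moves has guarantee exactly $\Lambda(\theta)$ (Proof in Appendix A).*

In particular, $\Lambda\ge\Lambda_a$ for every $a$, and $\Lambda$ is at least the LP gap.

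### 3.3 Moves that inspect the data

One might hope to do better by adapting a move to the data near each vertex. An *$R$-local move* assigns a list to each vertex and a submodular overestimating table to each edge. These may be arbitrary functions of the isomorphism type of the ball of radius $R$ around the vertex or ordered edge, including its data terms, weights and current labels. Reversing an edge transposes its table.

**Theorem 2** *Let $a\in\mathcal L$, $R\ge0$ and $1\le\gamma<\Lambda_a(\theta)$. In some MRF, the constant labeling $a$ is stable under all $R$-local moves and has energy greater than $\gamma\min E$ (Proof in Appendix B).*

Every lower bound on $\Lambda$ below is proved for some $\Lambda_a$, so it also holds for these moves.

## 4 Range expansion for metrics

### 4.1 Graph construction

A *range expansion* on $\mathcal L_s=\{l_1,\dots,l_m\}$ gives every vertex the list $(o,l_1,\dots,l_m)$, where $o$ keeps the current label.

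Call $\psi:\mathcal L\to\mathbb R$ *dominating* if $|\psi(x)-\psi(y)|\ge\theta(x,y)$ for all $x,y$. Given such a map, order $\mathcal L_s$ by $\psi$ and set

$$h_{ab}(x,y)=|\psi(x)-\psi(y)|,\quad h_{ab}(x,o)=h_{ab}(o,x)=D+\psi(x)-\psi(l_1),\quad h_{ab}(o,o)=\theta(a,b).\tag{5}$$

Apart from its corner, this is the distance table of points on a line. The inequality at the corner reads $\theta(a,b)\le2D$. Hence (5) defines a tight move.

### 4.2 The optimality of range expansions

Let $\delta(\theta)$ be the least $\delta$ for which some random dominating map satisfies

$$\mathbb E\min\{|\psi(x)-\psi(y)|,D\}\le\delta\,\theta(x,y)\qquad\text{for all }x,y.$$

This is the probabilistic embedding of Bartal (1996), with truncated lines in place of trees. The next proposition applies the interval analysis of Chekuri et al. (2004) and Kumar et al. (2011) to such an embedding.

**Proposition 2** *For every semimetric, some finite family of range expansions of the form (5) has guarantee at most $(2+\sqrt2)\delta(\theta)$ (Proof in Appendix D).*

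For metrics, no moves can do substantially better.

**Theorem 3** *For every metric,*

$$\delta(\theta)/6\le\max_a\Lambda_a(\theta)\le\Lambda(\theta)\le(2+\sqrt2)\,\delta(\theta)$$

*(Proof in Appendix D).*

## 5 Range expansion for ordered labels

### 5.1 Which priors admit good moves

Let $\mathcal L=\{0,\dots,n\}$ and $\theta(x,y)=g(|x-y|)$, with $g$ nondecreasing. We call $g$ *$K$-doubling* if $g(d')\le Kg(d)$ whenever $d'\le2d$. Concave priors are 2-doubling. The truncated quadratic, Cauchy and Geman-McClure priors are 4-doubling.

Let $\kappa(g)$ be the least $\kappa$ such that $g\le\hat g\le\kappa g$ on $\{0,\dots,n\}$ for some $\hat g$ that is either convex or of the form $\min\{cd,M\}$.

**Theorem 4** *For every nondecreasing $K$-doubling prior,*

$$\frac{\kappa(g)}{240K^4}\le\Lambda_0(\theta)\le\Lambda(\theta)\le(2+\sqrt2)\,\kappa(g)$$

*(Proof in Appendix E).*

Thus the cases solved by Ishikawa (2003) and by Gupta and Tardos (2000) account for every bounded guarantee in this class.

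### 5.2 The iterative optimization

**Proposition 3** *(i) For every nondecreasing prior, there is a family of range expansions on intervals, with each label in at most two intervals, whose guarantee is at most $11\kappa(g)$.*

*(ii) Let $g(d)=\min\{d,T\}$, with $T\ge1$ an integer and $n\ge2T+1$. If the label sets of a family of range expansions partition $\mathcal L$ into two or more parts, its guarantee is at least $2T$ (Proof in Appendix E).*

For doubling priors, two visits per label are therefore as good as all possible moves, up to a constant factor. One visit per label can be as weak as $\alpha$-expansion in the worst case. The schedule in (i) uses half-overlapping intervals, like the "Half" variant tested by Liu et al.

### 5.3 The truncated linear prior

For this prior the sharp constant can be found.

**Theorem 5** *Let $g(d)=\min\{d,T\}$, with $T\ge1$ an integer and $n\ge19T$. Then*

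$$\Big(2+\sqrt2-\frac2T\Big)\Big(1-\frac{19T}{n+1}\Big)\le\Lambda_0(\theta)\le\Lambda(\theta)\le2+\sqrt2$$

*(Proof in Appendix F).*

The upper bound is that of Kumar et al. (2011). The lower bound tends to it as $T$ and $n/T$ grow.

## 6 Comparison with the LP relaxation

**Corollary 1** *(i) Every metric has $\Lambda=O(k)$.*

*(ii) Let $k\ge4$. Put $k-1$ labels at mutual distance 1, and one more label at distance $k$ from each of them. Then $\Lambda\ge k/6$, while the LP gap is $O(1)$.*

*(iii) For $g(d)=d^\nu$ with fixed $0<\nu<1$, we have $\Lambda=\Theta(n^{\nu(1-\nu)})$, while the LP gap is $O(1)$ (Proof in Appendix G).*

Tab. 1 collects the values for common pairwise functions.

| Pairwise function | Best guarantee $\Lambda$ of any moves |
|---|---|
| Convex | $1$ |
| $\min\{d,T\}$, as $T,\ n/T\to\infty$ | $2+\sqrt2$ |
| $\min\{d^2,T^2\}$ or $d^2/(d^2+T^2)$, integer $T\le n$ | $\Theta(\min\{T,n/T\})$ |
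| $d^\nu$, $0<\nu<1$ | $\Theta(n^{\nu(1-\nu)})$ |
| Worst metric on $k$ labels | $\Theta(k)$ |

**Table 1** The optimal guarantees. The remaining calculations are in Appendix G.

## 7 Conclusions and discussions

We determined the best worst-case guarantee of graph cut moves, exactly as a covering problem and up to constants for metrics and doubling priors. Range expansions are optimal up to a constant factor in both classes. When their guarantee is poor, better subsets, overestimates or schedules cannot repair it.

The lower bounds concern the worst stable labeling on arbitrary weighted graphs. They do not predict typical behavior on images. They also do not apply to algorithms that rely on a special initialization, auxiliary labelings, vertex coordinates or independent randomness at each vertex.

Two questions remain. The covering problem has exponentially many variables in $k$, and we do not know how to find a near-optimal cover efficiently in general. We also do not know whether range expansions are sufficient for the semimetrics outside Theorems 3 and 4.

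## A Proof of Proposition 1 and Theorem 1

### A.1 Proof of Proposition 1

Let $f$ be stable and let $\mu$ be an optimal LP solution. For a pattern $P$, push $\mu_p$ and $\mu_{pq}$ forward along the maps $x\mapsto\pi(f_p,x)$. This gives a feasible solution of the LP relaxation of (2). By (F1) and stability, its value is at least $E(f)$. Hence

$$0\le\sum_p\sum_{x\ne f_p}\mu_p(x)\,s_P(f_p,x)\big(\theta_p(x)-\theta_p(f_p)\big)+\sum_{(p,q)}w_{pq}\sum_{x,y}\mu_{pq}(x,y)\Big(H_P\big((f_p,x),(f_q,y)\big)-\theta(f_p,f_q)\Big).$$

Multiply by $\lambda_P$ and sum over $P$. By (3), the coefficient of $\mu_p(x)$ is at most $\gamma\theta_p(x)-\theta_p(f_p)$. This also holds for $x=f_p$, because $\gamma\ge1$. Applying (4) to the pairwise terms gives $0\le\gamma E_{LP}-E(f)$. □

### A.2 Proof of Theorem 1

Let $\mathcal T$ be either the set of all types or the set $\{a\}\times\mathcal L$. We consider conditions (3) and (4) on $\mathcal T$.

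*Step 1: finitely many patterns suffice.* Group the patterns according to $s_P$ and the weak orders that $\pi$ induces on types with a common current label. There are finitely many groups.

Within a group, the possible matrices $H_P$ form a polyhedron. It is defined by symmetry, equality of tied rows, submodularity on each pair of lists, and the lower bounds given by $\theta$. Indeed, every matrix satisfying these conditions defines a move on the positions in use. Lists not involved in $\mathcal T$ can be taken to be singletons.

This polyhedron lies in the nonnegative orthant. Each of its points is therefore entrywise at least a convex combination of its vertices. Call the patterns given by these vertices *extreme*. Any cover can be replaced by a cover of the same cost that uses only extreme patterns.

A cover of finite cost exists: list all the labels, use the table $D|i-j|$, and send each type to its target with weight 1. Thus the least cost is attained, as the optimum of a finite linear program.

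*Step 2: duality.* Suppose that $\gamma\ge1$ and no cover of cost $\gamma$ exists. Farkas' lemma gives $\alpha_t,\beta_t\ge0$ and symmetric $w_{tt'}\ge0$ such that

$$\sum_ts_P(t)(\beta_t-\alpha_t)+\sum_{t,t'}w_{tt'}\big(H_P(t,t')-\theta(a,b)\big)\ge0\tag{6}$$

for every extreme pattern, and $A>\gamma B$, where

$$A=\sum_t\alpha_t+\sum_{t,t'}w_{tt'}\theta(a,b),\qquad B=\sum_t\beta_t+\sum_{t,t'}w_{tt'}\theta(x,y).$$

Here $t=(a,x)$ and $t'=(b,y)$, the pairs are ordered, and $\alpha_t=\beta_t=0$ when $x=a$. Since $w\ge0$, Step 1 extends (6) to all patterns.

*Step 3: a stable labeling.* Create two vertices $(t,0),(t,1)$ for each type $t=(a,x)$. Both have data cost $\alpha_t/2$ for $a$, $\beta_t/2$ for $x$, and $A$ for every other label. Join $(t,0)$ to $(t',1)$ with weight $w_{tt'}$. The labeling $f$ by current labels has energy $A$, and the labeling by targets has energy $B$.

Consider any move at $f$. Its function $F$ is invariant under exchanging the two sides of the graph. By (F2), the coordinatewise minimum of a minimizer and its mirror image is again a minimizer $z$. It gives $(t,0)$ and $(t,1)$ the same position.

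If some vertex takes neither its current label nor its target, then $F(z)\ge A$. Otherwise $z$ defines a pattern, and $F(z)-A$ is the left side of (6). So $f$ is stable under every move, and $E(f)>\gamma\min E$. Together with Proposition 1, this proves the formula for $\Lambda$.

*Step 4: few tight moves.* Conditions (3) and (4) involve $k(k-1)+k^2(k^2+1)/2\le k^4$ linear forms in $\lambda$. By Carathéodory's theorem for cones, an optimal cover needs at most $k^4$ patterns.

To make a move tight, number its positions $1,2,\dots$ and prepend a position $o$ that keeps the current label. Set $h_{ab}(o,o)=\theta(a,b)$, $h_{ab}(i,o)=Qi$ and $h_{ab}(o,j)=Qj$. For large $Q$, the tables remain submodular overestimates, and all previous patterns remain available. □

## B Proof of Theorem 2

Apply Appendix A.2 with $\mathcal T=\{a\}\times\mathcal L$. Since $\theta(a,a)=0$, increasing $w$ preserves (6). Increase the weights slightly to rational values, keeping $A>\gamma B$, and rescale the energy so that they are integers. Then increase the diagonal weights until all row sums are equal. The last step changes neither $A$ nor $B$.

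Call the vertices of this MRF *hubs*. For a large number $W$, modify it as follows.

- Replace each edge of weight $w$ by $w$ internally disjoint paths of $4R+5$ edges. The middle edge of each path has weight 1, and the others have weight $W$.
- Attach to each hub a pendant path of $R+2$ edges of weight $W$. Move the hub's data term to its far end, and set all other data terms to zero.

The constant labeling $a$ still has energy $A$. The target labeling extends to a labeling of energy $B$.

All hubs have isomorphic balls of radius $R$. The ball around a vertex or edge of a connecting path depends only on its place along that path. Hence an $R$-local move gives all hubs one list. It also gives all connecting paths the same lists and tables, symmetric under reversal.

Minimize over the inner vertices of a connecting path. By (F2), the result is a symmetric submodular table on the hub list, the same for every path. For large $W$ it overestimates $\theta$, since either the middle edge sees the two hub labels or an edge of weight $W$ has distinct labels. Likewise, each pendant path costs at least the original data term of its hub.

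Thus the minimum of the local move is at least that of a move from Definition 1 on the hub MRF, which is at least $A$. □

*Remark.* Ties play no role. Add a small $\eta>0$ to the cost of every label other than $a$ at every vertex. The argument then gives $F(z)>A$ whenever $z$ changes a label. So any move that represents the constant labeling exactly returns that labeling.

## C Related lemmas

Fix an $a$-cover of cost $\gamma$, and write $x$ for the type $(a,x)$. A pattern $P$ *selects* the set $S_P=\{x\ne a:s_P(x)=1\}$. The definitions give

$$\sum_{P:\,x\in S_P}\lambda_P\ge1\quad(x\ne a),\qquad\sum_P\lambda_PH_P(x,y)\le\gamma\,\theta(x,y),\tag{7}$$

$$H_P(x,y)\ge\begin{cases}\theta(x,y)&\text{if }x,y\in S_P,\\ \theta(x,a)&\text{if }x\in S_P,\ y\notin S_P.\end{cases}\tag{8}$$

For each pattern, let $\prec$ order the labels by their positions, with ties broken arbitrarily.

**Lemma 1** *If $x\prec y\prec z$, then $H_P(x,z)\ge H_P(x,y)+H_P(y,z)$.*

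*Proof* Since $H_P\ge0$, (7) forces $H_P(y,y)=0$. Apply submodularity to the rows $x,y$ and the columns $y,z$. □

Let $\operatorname{sep}(x,y)$ be the total weight of the patterns that select exactly one of $x,y$. It satisfies the triangle inequality. For $x,y\ne a$, (7) and (8) give

$$\operatorname{sep}(x,y)\le\frac{\gamma\,\theta(x,y)}{\min\{\theta(x,a),\theta(y,a)\}}.\tag{9}$$

**Lemma 2** *Let $X\subseteq\mathcal L\setminus\{a\}$ have $N\ge2$ labels. Suppose that all distinct $x,y\in X$ satisfy $r_1\le\theta(x,y)\le r_2$ and $\operatorname{sep}(x,y)\le1/4$. Then $\gamma\ge(N+1)r_1/(6r_2)$.*

*Proof* Suppose that $P$ selects $j$ labels of $X$. By Lemma 1, the sum of $H_P$ over their unordered pairs is at least

$$r_1\sum_{1\le i<i'\le j}(i'-i)=r_1\Big[\binom j2+\binom j3\Big].$$

Each pair and each triple in $X$ is selected together with total weight at least $1/2$. Summing with the weights $\lambda_P$ gives

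$$\gamma r_2\binom N2\ge\frac{r_1}2\Big[\binom N2+\binom N3\Big]=\frac{r_1(N+1)}6\binom N2.\qquad\square$$

## D Proof of Proposition 2 and Theorem 3

### D.1 Proof of Proposition 2

Gaps longer than $D$ can be shortened to $D$, so we may assume that $\psi$ takes values in $[0,kD]$. By compactness and Carathéodory's theorem, an optimal distribution of $\psi$ exists and can be taken to have finite support.

Put $\ell=\sqrt2D$. For each $\psi$ and $r\in\mathbb R$, take the move (5) on $\mathcal L_s=\psi^{-1}([r,r+\ell))$, if this set is nonempty. Send the type $(a,x)$ to position $x$ if $x\in\mathcal L_s$, and to $o$ otherwise. Weight these patterns by the probability of $\psi$ times $dr/\ell$. Only finitely many distinct patterns occur, and each label lies in $\mathcal L_s$ with total weight 1. This gives (3).

Patterns whose set misses both $x$ and $y$ contribute zero to the left side of (4). The others have total weight at least 1. It therefore suffices to bound the weighted sum of their table entries by $\gamma\theta(x,y)$.

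Fix $\psi$ and let $\Delta=|\psi(x)-\psi(y)|$. Recall that $\psi(l_1)\ge r$. If $\Delta\le\ell$, the windows containing both labels, only the upper one, or only the lower one contribute at most

$$\frac{(\ell-\Delta)\Delta+\Delta(D+\Delta/2)+\Delta(D+\ell-\Delta/2)}{\ell}=\frac{\Delta(2\ell+2D-\Delta)}\ell.$$

This is at most $(2+\sqrt2)\Delta$. It increases with $\Delta$, up to $2D+\ell=(2+\sqrt2)D$ at $\Delta=\ell$. If $\Delta>\ell$, the contribution is at most $2(D+\ell/2)$, which is the same value. In all cases it is at most $(2+\sqrt2)\min\{\Delta,D\}$. Average over $\psi$ and apply Proposition 1. □

### D.2 Proof of Theorem 3

Only the first inequality remains. Let $\gamma=\max_a\Lambda_a$, and choose $a_0,a_1$ with $\theta(a_0,a_1)=D$.

Draw $r$ uniformly from $[D/3,2D/3]$. Split the labels according to whether $\theta(a_0,x)\le r$. Use an $a_1$-cover of cost $\gamma$ for the near part, and an $a_0$-cover for the far part. Every label is at distance at least $D/3$ from the label $a_i$ used for its part.

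Within each part, draw patterns independently with probabilities proportional to their weights. As in the rounding of Kleinberg and Tardos (2002), assign each label to the first draw that selects it. The labels assigned to one draw form a *cluster*.

Lay out a cluster on a line in the order $\prec$ of its pattern $P$, with consecutive labels at their $\theta$-distance. By the triangle inequality, (8) and Lemma 1, two of its labels $x,y$ lie at a distance between $\theta(x,y)$ and $H_P(x,y)$. Place different clusters at least $D$ apart. The resulting map $\psi$ is dominating.

The labels $x,y$ fall in different parts with probability at most $3\theta(x,y)/D$. This contributes at most $3\theta(x,y)$ to their expected truncated distance.

Suppose that they fall in the same part. By (7), the first draw selecting either of them is $P$ with probability at most $\lambda_P$. If it selects both, their distance is at most $H_P(x,y)$. Otherwise their truncated distance is $D$, which is at most $3H_P(x,y)$ by (8). The conditional expectation is thus at most $3\gamma\theta(x,y)$. Therefore $\delta\le3+3\gamma\le6\gamma$. □

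## E Proof of Theorem 4 and Proposition 3

### E.1 Upper bounds and schedules

Let $g\le\hat g\le\kappa g$. If $\hat g$ is convex, the table $\hat g(|x-y|)$ on the full label list is submodular. Sending every type to its target with weight 1 is a cover of cost $\kappa$. Prepending $o$ as in Appendix A.2 makes this a single range expansion.

Otherwise we may take $\hat g(d)=\min\{cd,D\}$ with $c\le D$. The map $\psi(x)=cx$ shows that $\delta\le\kappa$. Proposition 2 then gives the upper bound of Theorem 4.

For Proposition 3(i) in this case, let $\ell=\lceil D/c\rceil$. Use the moves (5) on the sets $[j\ell,(j+2)\ell)\cap\mathcal L$, for $j\in\mathbb Z$. Their entries $h_{ab}(x,o)$ are at most $D+2c\ell\le5D$.

Each integer window $[r,r+\ell)\cap\mathcal L$ lies in one of these sets. Give weight $1/\ell$ to the pattern that sends targets in the window to themselves and all other targets to $o$. Each label is covered with weight 1. For two targets at distance $d$, the windows containing both contribute at most $\hat g(d)$. The windows containing exactly one contribute at most $10D\min\{d/\ell,1\}\le10\hat g(d)$. As in Appendix D.1, this is a cover of cost $11\kappa$.

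For Proposition 3(ii), choose adjacent labels $x,x+1$ in different parts. Some $a\in\{0,n\}$ is at distance at least $T$ from both. Join two vertices by an edge of weight 1, and give them the targets $x$ and $x+1$. Each has data cost 0 for its target, $T$ for $a$, and $2T$ otherwise. The constant labeling $a$ has energy $2T$, and the optimum is 1. No move of the family gives both vertices their targets, and every other labeling costs at least $2T$. □

### E.2 Two inequalities for the slopes

The case $n=1$ is trivial, so let $n\ge2$. Fix a $0$-cover of cost $\gamma=\Lambda_0$. Put

$$\sigma(d)=g(d)/d,\qquad m=\lfloor n/2\rfloor,\qquad I=\{n-m,\dots,n\}.$$

Every $x\in I$ satisfies $\theta(x,0)\ge D/K$.

**Lemma 3** *For each $1\le e\le m$, at least one of the following holds:*

*(a) $\sigma(d)\le6\gamma\sigma(e)$ for all $1\le d\le e$;*

*(b) $D/e\le8K\gamma\sigma(d)$ for all $1\le d\le e$.*

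*Proof* Suppose that (b) fails at $d'$. Two labels of $I$ that differ by at most $e$ are joined within $I$ by at most $2e/d'$ steps of size at most $d'$. By (9) and the triangle inequality, their separation is at most $2K\gamma e\sigma(d')/D<1/4$.

Given $d\le e$, apply Lemma 2 to a progression in $I$ with $\lfloor e/d\rfloor+1$ terms and step $d$. Taking $r_1=g(d)$ and $r_2=g(e)$ gives (a). □

**Lemma 4** *If $1\le d_0\le d_1\le e\le m$, then $\sigma(d_1)\le20K\gamma\,(\sigma(d_0)+\sigma(e))$.*

*Proof* If $e<16d_1$, monotonicity gives $\sigma(d_1)\le16\sigma(e)$. So assume $e\ge16d_1$.

Let $X\subseteq I$ be a progression with $\lfloor e/d_0\rfloor+1$ terms and step $d_0$. Join consecutive terms, and join the last to the first, to form a cycle. Let $Z_P$ be the sum of $H_P$ over its edges. By (7),

$$\sum_P\lambda_PZ_P\le\gamma e\,(\sigma(d_0)+\sigma(e)).\tag{10}$$

Put $j=\lceil d_1/d_0\rceil\le2d_1/d_0$ and $\rho=g(d_1)/K$. Note that $|X|>8j$. Fix a pattern that selects some label of $X$. If $z\in X$ is selected and $y\in X$ is at cyclic distance at least $j$ from it, then $H_P(y,z)\ge\rho$ by (8).

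Choose a maximal set $Y\subseteq S_P\cap X$ whose cyclic distances are all at least $j$. Then $|Y|\ge|S_P\cap X|/(2j)$. Let $u,v$ be the first and last labels of $X$ under $\prec$. All but at most four points of $Y$ are at cyclic distance at least $j$ from both $u$ and $v$.

For each such point $z$, delete the vertices at cyclic distance less than $j$ from $z$. The remaining path contains $u$ and $v$, so it has an edge $yy'$ with $y\prec z\prec y'$. Assign $z$ to this edge. If an edge receives the points $z_1\prec\dots\prec z_i$, Lemma 1 gives

$$H_P(y,y')\ge H_P(y,z_1)+H_P(z_1,z_2)+\dots+H_P(z_{i-1},z_i)\ge i\rho.$$

Hence $Z_P\ge(|Y|-4)\rho$.

We also have $Z_P\ge\rho$. If $X\subseteq S_P$, this follows from $|Y|\ge5$. Otherwise some cycle edge has exactly one selected end, and it costs at least $D/K$. Combining the two bounds,

$$Z_P\ge\frac{|Y|\rho}5\ge\frac{|S_P\cap X|\,d_0\,\sigma(d_1)}{20K}.$$

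Finally, $\sum_P\lambda_P|S_P\cap X|\ge|X|\ge e/d_0$. Comparison with (10) proves the lemma. □

### E.3 The lower bound of Theorem 4

For $1\le d\le n$, let $\bar d=\min\{d,m\}$. Since $n\le3m$, we have $\sigma(\bar d)/3\le\sigma(d)\le K^2\sigma(\bar d)$. So Lemmas 3 and 4 hold for all arguments up to $n$, once their factors $6\gamma$, $8K\gamma$ and $20K\gamma$ are replaced by $G=60K^3\gamma$.

Let $d_1$ maximize $\sigma$, and put $c=\sigma(d_1)$.

*Case 1: $c\le2G\sigma(d)$ for all $d\le d_1$.* Take $\hat g(d)=\min\{cd,D\}\ge g(d)$. For $e\le d_1$ we have $\hat g(e)\le2Gg(e)$. For $e>d_1$, alternative (a) gives $ce\le Gg(e)$, and alternative (b) with $d=e$ gives $D\le Gg(e)$. Hence $\kappa\le2G$.

*Case 2: $c>2G\sigma(d_0)$ for some $d_0\le d_1$.* We claim that

$$\sigma(d)\le2G\sigma(e)\qquad\text{whenever }d\le e.\tag{11}$$

For $e\ge d_1$, Lemma 4 gives $c\le c/2+G\sigma(e)$, which implies (11). For $e<d_1$, alternative (a) implies (11) directly, while (b) gives $c\le D/d_1\le D/e\le G\sigma(e)$.

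Define the convex function $\hat g(e)=2K\sum_{i=1}^e\max_{d\le i}\sigma(d)$. At least $e/2$ indices satisfy $e/2\le i\le e$, and each has $\sigma(i)\ge g(e)/(Ke)$. So $\hat g\ge g$. By (11), $\hat g\le4KGg$.

In both cases $\kappa\le4KG=240K^4\gamma$. □

## F Proof of Theorem 5

The upper bound is Proposition 2 with $\psi(x)=x$. For the lower bound, fix a $0$-cover of cost $\gamma$. Let $I=\{T,\dots,n\}$ and $N=|I|=n+1-T>18T$.

For each pattern, lay out $I$ on a line in the order $\prec$, with consecutive labels at distance $H_P$. Call the coordinates $u(x)$. By Lemma 1, $|u(x)-u(y)|\le H_P(x,y)$. Define

$$Z_P=(\max u-\min u)+\frac1{NT}\sum_{\{x,y\}\subseteq I}|u(x)-u(y)|.$$

The closed walk $T,T+1,\dots,n,T$ has length at least $2(\max u-\min u)$ in these coordinates. Hence (7) gives

$$\sum_P\lambda_PZ_P\le\gamma\Big(\frac{N-1+T}2+\frac{N-1}2\Big)\le\gamma(N+T).\tag{12}$$

Split $S_P\cap I$ into *runs*, that is, maximal blocks of selected labels that are consecutive in the layout. By (8), a step inside a run has length at least 1, and a step leaving a run has length at least $T$. Charge these steps to the run. No step is charged to two runs.

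A run of size $s$ contributes at least $s-1$ to $\max u-\min u$, and a further $T$ if $s<N$. For each label outside the run, the charged steps contribute at least $sT+\binom s2$ to the distances from that label to the labels of the run. The pairs inside the run contribute at least $(s^3-s)/6$. So the run contributes to $Z_P$ at least

$$\zeta(s)=s-1+T\cdot\mathbf 1[s<N]+\frac{(N-s)\big(sT+\binom s2\big)+(s^3-s)/6}{NT}.$$

Suppose that $s>18T$. The numerator is at least $Ns(s-1)/6$, so $\zeta(s)\ge s-1+3s\ge3.5s$.

Suppose that $s\le18T$. The inequality of arithmetic and geometric means gives $T-1+s^2/(2T)\ge\sqrt2\,s(1-1/T)$. Therefore

$$\zeta(s)\ge\Big(1-\frac{18T}N\Big)\Big(2s+T-1+\frac{s^2-s}{2T}\Big)\ge\Big(1-\frac{18T}N\Big)\Big(2+\sqrt2-\frac2T\Big)s.$$

The final bound thus holds for every run. Sum it over runs and patterns, using $\sum_P\lambda_P|S_P\cap I|\ge N$. With (12), we obtain

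$$\gamma\ge\Big(2+\sqrt2-\frac2T\Big)\frac{N-18T}{N+T},$$

which is the stated bound. □

## G Proof of Corollary 1 and Table 1

(i) By (F4), $\delta=O(k)$. Apply Proposition 2.

(ii) Let $a$ be the distant label and let $\gamma=\Lambda_a$. If $\gamma>k/4$, we are done. Otherwise (9) gives $\operatorname{sep}\le1/4$ on the other $k-1$ labels, and Lemma 2 gives $\gamma\ge k/6$. The metric is the leaf metric of a two-level tree with edge lengths $(k-1)/2$ and $1/2$, so (F3) bounds its LP gap.

(iii) A convex majorant with $\hat g(0)=0$ has $\hat g(n)\ge n$, and so loses a factor of at least $n^{1-\nu}$. Every truncated linear majorant is at least $\min\{d,n^\nu\}$. This function is itself a majorant, and its largest ratio to $d^\nu$ is $\Theta(n^{\nu(1-\nu)})$. Theorem 4 gives the value of $\Lambda$.

The LP bound uses the standard randomly shifted tree. Choose an integer $b$ with $b^\nu\ge3$, and $J$ with $b^J>n$. Partition the labels into nested intervals of lengths $b^j$, for $0\le j\le J$, with a common uniformly random shift. Add a root above level $J$. Join each interval at level $j$ to its parent by an edge of length $b^{(j+1)\nu}$.

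Two labels that differ by $d$ have tree distance at least $d^\nu$. Their expected tree distance is at most

$$2\sum_{j\ge0}\min\{1,d/b^j\}\,b^{(j+1)\nu}=O(d^\nu),$$

where the constant depends only on $\nu$. Applying (F3) to each tree and averaging bounds the LP gap.

It remains to check the third row of Tab. 1. For $g(d)=\min\{d^2,T^2\}$, a truncated linear majorant has $\hat g(1)\ge T$, and $\min\{Td,T^2\}$ attains the ratio $T$. A convex majorant vanishing at 0 has $\hat g(n)\ge nT$. Continuing $d^2$ along its tangent at $T$ attains a ratio of at most $2n/T$. Thus $\kappa=\Theta(\min\{T,n/T\})$, and Theorem 4 applies. The Geman-McClure prior $d^2/(d^2+T^2)$ lies between $g/(2T^2)$ and $g/T^2$, so the same estimate holds for it. □
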